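\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\C}{\mathbf{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Theorem of Uniform Recovery of Random Sampling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Andersson and Str\"omberg on uniform recovery of random sampling matrices, including its explicit constants and its extension to vectors of low entropy. The proof consists of an unbiased estimator for a squared inner product and one union bound. It uses no symmetrization, covering estimates or telescoping sums, and the only result it quotes is Hoeffding's inequality. It also gives more than the theorem asks for: $m\gtrsim\delta^{-2}K^2s\,(\ln^2(8K^2s)\ln(4N)+\ln(1/\epsilon))$ samples suffice.
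\end{abstract}

\section{Introduction}
A basic result of compressive sensing says that a few random samples from a bounded orthonormal system nearly preserve the norms of all sparse vectors at once. It goes back to Cand\`es and Tao \cite{CT} and was sharpened by Rudelson and Vershynin \cite{RV}, Rauhut \cite{Rau}, and Cheraghchi, Guruswami and Velingker \cite{CGV}. Andersson and Str\"omberg \cite{AS} proved a version with explicit constants, valid for all vectors with $\|\bu\|_1^2\leq s\|\bu\|_2^2$. The purpose of this paper is to prove their theorem in a simpler way.

The usual proofs replace $\bu$ by approximations from finite sets, and most of the work goes into controlling the errors. We instead write $|\langle\bx,\bu\rangle|^2$ \emph{exactly} as an average of functions of $\bx$ taken from a fixed finite list. A deviation inequality that holds throughout the list can then be averaged, and so holds for every $\bu$.

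Section \ref{sec:cmp} states the theorem and relates our argument to earlier ones. Section \ref{sec:prel} contains the definitions, and section \ref{sec:lem} two scalar inequalities and the list of functions. The theorem is proved in section \ref{sec:main}.

\section{Comparisons with previous results}
\label{sec:cmp}
In the terminology of section \ref{sec:prel}, the result to be proved reads as follows.

\begin{theorem}[\cite{AS}, Theorem 5.2]
\label{thm:AS}
Let $A\in\C^{m\times N}$, $N\geq2$, be a random sampling matrix with bound $K$. Let $s\geq1$ and $0<\delta,\epsilon,\lambda<1$, and put
\[
C_1=\frac{2^{5}\e^{1/4}}{\ln2}\frac{(\sqrt\e+\delta)^{1/2}}{(1-\lambda)\delta},\qquad
C_2=\frac{2^6\e^{3/2}(\delta+\sqrt\e)}{(\delta\lambda)^2}.
\]
If
\begin{equation}
\sqrt{m}>C_1K\sqrt{s}\left(\ln^{1/2}(2^{3/4}K^2s)\ln(C_2K^2s)\ln^{1/2}(N)+\ln^{1/2}(1/\epsilon)\right),\label{eq:AS}
\end{equation}
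then the low entropy isometry constant of $\frac1{\sqrt m}A$ satisfies $P(\delta_s>\delta)<\epsilon$. The same therefore holds for the restricted isometry constant.
\end{theorem}

We will reach this conclusion from the weaker hypothesis
\begin{equation}
m\geq\frac{500K^2s}{\delta^2}\left(11\ln^2(8K^2s)\ln(4N)+\ln(1/\epsilon)\right),\label{eq:new}
\end{equation}
which has one logarithm fewer and no $\delta$ inside the logarithms.

The proof in \cite{AS} combines symmetrization, covering estimates in an empirical $L^{2p}$-metric, chaining of high moments and a bootstrap inequality for those moments. Dirksen \cite{Dir} gave a shorter proof of a similar bound for sparse vectors, with $\ln m$ in place of one factor $\ln s$. It takes generic chaining and the entropy estimate of \cite{RV} as inputs.

The closest earlier argument is that of Haviv and Regev \cite{HR}, which is in the line of Bourgain \cite{Bou}. They sort the rows by the first scale at which a sparse approximation of $\bu$ has a large inner product with the row, and take a union bound at each scale. Our index $\tau$ below is this idea. At each scale they need relative accuracy $\delta$, and for this reason their simpler analysis gives $m\gtrsim\delta^{-4}s\ln^2(s/\delta)\ln N$. A second analysis, with a doubly indexed family of truncated increments, lowers $\delta^{-4}$ to $\delta^{-2}\ln^2(1/\delta)$. Neither covers theorem \ref{thm:AS} as $\delta\to0$. Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} reached $m\gtrsim\delta^{-2}K^2s\ln^2(K^2s/\delta)\ln(\e N)$, with much larger constants, by developing these ideas into a chaining bound for a Bernoulli process.

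Recently Burstein, Iosevich and Krause \cite{BIK} used entropic descent and a comparison of two independent samples to obtain $m\gtrsim\delta^{-5}s\ln(2s/\delta)\ln(2\e N/s)$ for unitary matrices with entries of constant modulus. They remark that further work replaces $\delta^{-5}$ by $\delta^{-2}\ln(2/\delta)$. For those matrices and fixed $\delta$, their bound is better than \eqref{eq:new}.

What is new here is that no accuracy is required at any scale. Once the scale of a row is known, we estimate $|\langle\bx,\bu\rangle|^2$ by the product of two fresh, independent estimates of $\langle\bx,\bu\rangle$. The relative error may be of order one, but its mean is zero, so it disappears when we average. The construction therefore does not involve $\delta$. It needs no refinement of approximations, no truncation and no exceptional set of rows.

The remaining ingredients are classical. Random sparse approximation is Maurey's method \cite{Pis}, used for this problem in \cite{RV}. Averaging a union bound over such approximations appears in the margin bounds of Schapire, Freund, Bartlett and Lee \cite{SFBL}. Letting a first sample decide the size of a second goes back to Stein \cite{Ste}.

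\section{Preliminaries}
\label{sec:prel}
We write $\langle\bx,\bu\rangle=\sum_lx_lu_l$, without conjugation, so that a matrix $A$ with rows $X_j$ has $(A\bu)_j=\langle X_j,\bu\rangle$. The standard basis of $\C^N$ is $\be_1,\dots,\be_N$.

\subsection{Random sampling matrices}
\begin{definition}
A \emph{random sampling matrix} with bound $K\geq1$ is a matrix $A\in\C^{m\times N}$ with independent random rows $X_1,\dots,X_m$ such that $\|X_j\|_\infty\leq K$ and $\E[X_j^*X_j]=I_N$ for all $j$.
\end{definition}
The last condition says that $\E|\langle X_j,\bu\rangle|^2=\|\bu\|_2^2$ for all $\bu$. The rows need not be identically distributed.

\subsection{Entropy and low entropy isometry}
\begin{definition}
The \emph{$\ell^1$-entropy} of $\bu\in\C^N\setminus\{0\}$ is $\Ent(\bu)=\|\bu\|_1^2/\|\bu\|_2^2$. For $s\geq1$, the \emph{low entropy isometry constant} of $\frac1{\sqrt m}A$ is the least $\delta_s$ such that
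\begin{equation}
\left|\frac1m\|A\bu\|_2^2-\|\bu\|_2^2\right|\leq\delta_s\|\bu\|_2^2\quad\text{whenever }\Ent(\bu)\leq s.\label{eq:leip}
\end{equation}
\end{definition}
The \emph{restricted isometry constant} is defined in the same way from the vectors with at most $s$ nonzero entries. These have $\Ent(\bu)\leq s$, so that constant is at most $\delta_s$.

By homogeneity it is enough to check \eqref{eq:leip} on
\[
\U=\{\bu\in\C^N:\Ent(\bu)\leq s,\ \|\bu\|_2^2=\eta\},\qquad\eta=\frac1{2K^2s}.
\]
We will use $J=\lceil\log_4(2K^2s)\rceil$ scales. Thus $4^{-J}\leq\eta$ and $1\leq J\leq\log_4(8K^2s)$.

\section{Preparatory lemmas and inequalities}
\label{sec:lem}
\begin{proposition}[Hoeffding's inequality \cite{Hoe}]
\label{prop:hoe}
If $Y_1,\dots,Y_n$ are independent complex random variables with mean $a$ and $|Y_i|\leq1$, then for $r>0$
\[
P\left(\Big|\frac1n\sum_{i=1}^nY_i-a\Big|>r\right)\leq4\e^{-nr^2/4}.
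\]
\end{proposition}
This is the usual real bound $2\e^{-nr^2/2}$, applied with $r/\sqrt2$ to the real and imaginary parts. The second inequality is also of a known kind, see \cite{BT,Del,Cat}, and we include its proof.

\begin{lemma}
\label{lem:dev}
Let $\xi_1,\dots,\xi_m$ be independent bounded real random variables and $t>0$. With probability at least $1-2\e^{-t}$,
\[
\Big|\sum_{j=1}^m(\xi_j-\E\xi_j)\Big|\leq\frac12\sum_{j=1}^m(\xi_j^2+\E\xi_j^2)+t.
\]
\end{lemma}
\begin{proof}
For real $y$ the numbers $1\pm y+y^2/2$ are positive, with product $1+y^4/4\geq1$. Hence
\[
\e^{y-y^2/2}\leq\frac1{1-y+y^2/2}\leq1+y+y^2/2,
\]
and so $\E\exp(\xi_j-\xi_j^2/2)\leq\exp(\E\xi_j+\E\xi_j^2/2)$. Multiply over $j$ and apply Markov's inequality. Then do the same for $-\xi_j$.
\end{proof}

\subsection{A finite list of test functions}
Let $V$ consist of the $4N$ vectors $\pm\be_l/K$ and $\pm\ii\be_l/K$. Note that $|\langle\bx,\bv\rangle|\leq1$ when $\|\bx\|_\infty\leq K$ and $\bv\in V$.

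\begin{definition}
A \emph{word} $w$ is a sequence of elements of $V$, called letters, arranged in levels $k=1,\dots,J$. Level $k$ consists of three blocks, of lengths $12J4^k$, $4^k$ and $4^k$. The averages of these blocks are denoted by $\bz_k$, $\bz_k'$ and $\bz_k''$ respectively.

For $\bx\in\C^N$, let $\tau=\tau(w,\bx)$ be the first $k$ with $|\langle\bx,\bz_k\rangle|>2\cdot2^{-k}$, and let $\tau=J$ if there is none. Put
\[
F_k(w,\bx)=\mathbf{1}_{\{\tau=k\}}\re\left(\langle\bx,\bz_k'\rangle\overline{\langle\bx,\bz_k''\rangle}\right).
\]
\end{definition}

The function $F_k(w,\cdot)$ is determined by the first $k$ levels of $w$. These contain at most $(12J+2)\frac43 4^k\leq19J4^k$ letters, so
\begin{equation}
\#\{F_k(w,\cdot):w\text{ a word}\}\leq(4N)^{19J4^k}.\label{eq:count}
\end{equation}

Every $\bu\in\U$ lies in the convex hull of $V$, because
\[
\sum_l(|\re u_l|+|\im u_l|)\leq\sqrt2\|\bu\|_1\leq\sqrt{2s\eta}=1/K.
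\]
We may thus fix a probability distribution on $V$ with mean $\bu$. We write $P_\bu$ and $\E_\bu$ for probability and expectation over a word whose letters are drawn independently from this distribution. Only these weights depend on $\bu$. The list of functions does not.

\section{Uniform recovery theorem}
\label{sec:main}
The key lemma says that $\sum_kF_k$ is an unbiased estimator of $|\langle\bx,\bu\rangle|^2$, and bounds the second moments of its terms. It concerns a single pair $\bx,\bu$, and is proved at the end of the section.

\begin{lemma}
\label{lem:key}
If $\bu\in\U$ and $\|\bx\|_\infty\leq K$, then
\begin{align}
\E_\bu\sum_{k=1}^JF_k(w,\bx)&=|\langle\bx,\bu\rangle|^2,\label{eq:mean}\\
\E_\bu\sum_{k=1}^J4^kF_k(w,\bx)^2&\leq40|\langle\bx,\bu\rangle|^2+2\eta.\label{eq:var}
\end{align}
\end{lemma}

The weight $4^k$ in \eqref{eq:var} is what will pay for the exponent in \eqref{eq:count}.

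\begin{theorem}
\label{thm:main}
Let $A\in\C^{m\times N}$ be a random sampling matrix with bound $K$, and let $s\geq1$ and $0<\delta,\epsilon<1$. If $m$ satisfies \eqref{eq:new}, then $P(\delta_s>\delta)<\epsilon$.
\end{theorem}

\begin{proof}
Put $\theta=\delta/125$ and $t_k=20J4^k\ln(4N)+\ln(1/\epsilon)$. For each $k$ and each of the functions counted in \eqref{eq:count}, apply lemma \ref{lem:dev} with $\xi_j=\theta4^kF_k(w,X_j)$ and $t=t_k$. The probability that any of these inequalities fails is at most
\[
\sum_{k=1}^J2(4N)^{19J4^k}\e^{-t_k}=2\epsilon\sum_{k=1}^J(4N)^{-J4^k}<\epsilon.
\]
Fix a realization $\bx_1,\dots,\bx_m$ of the rows for which none fails. Then for every $k$ and every word $w$,
\begin{multline}
\Big|\sum_{j=1}^m\big(F_k(w,\bx_j)-\E F_k(w,X_j)\big)\Big|\leq\\
\frac\theta2\sum_{j=1}^m4^k\big(F_k(w,\bx_j)^2+\E[F_k(w,X_j)^2]\big)+\frac{t_k}{\theta4^k},\label{eq:all}
\end{multline}
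where $\E$ is the expectation over $X_j$.

Let $\bu\in\U$ be arbitrary, and write $Q=\frac1m\sum_j|\langle\bx_j,\bu\rangle|^2$ and $T=\sum_k4^{-k}t_k$. Sum \eqref{eq:all} over $k$, divide by $m$ and apply $\E_\bu$, which is a finite average and so commutes with $\E$. Use the triangle inequality and \eqref{eq:mean} on the left, and \eqref{eq:var} on the right. Since $\E|\langle X_j,\bu\rangle|^2=\eta$, the result is
\[
|Q-\eta|\leq\frac\theta2(40Q+44\eta)+\frac T{\theta m}\leq20\theta|Q-\eta|+42\theta\eta+\frac T{\theta m}.
\]
Now $T\leq20J^2\ln(4N)+\ln(1/\epsilon)$ and $20J^2\leq11\ln^2(8K^2s)$. So \eqref{eq:new} gives $m\geq250T/(\delta^2\eta)$, that is, $T/(\theta m)\leq\delta\eta/2$. As $20\theta\leq0.16$ and $42\theta=0.336\,\delta$, we get
\[
0.84\,|Q-\eta|\leq0.836\,\delta\eta.
\]
This holds for all $\bu\in\U$, so $\delta_s\leq\delta$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:AS}]
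Put $L=\ln(8K^2s)$. We have $C_1^2\geq2^{10}\e/(\delta\ln2)^2>5500/\delta^2$ and $C_2\geq64\e^2$. Since $K^2s\geq1$ and $N\geq2$,
\[
\ln(2^{3/4}K^2s)\geq\frac L4,\qquad\ln^2(C_2K^2s)\geq(L+4)^2\geq16L,\qquad\ln N\geq\frac{\ln(4N)}3.
\]
Squaring \eqref{eq:AS} and dropping the cross term therefore gives
\[
m>\frac{5500K^2s}{\delta^2}\left(L^2\ln(4N)+\ln(1/\epsilon)\right).
\]
This implies \eqref{eq:new}, so theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
The assumption $N\geq2$ is implicit in \cite{AS}, where $m\ll N$, and it cannot be dropped from theorem \ref{thm:AS}. For $N=1$ and $\epsilon$ near $1$, condition \eqref{eq:AS} allows $m=1$, and $|X_1|^2$ may be uniform on $\{0,2\}$.
\end{remark}

\begin{remark}
Uniform recovery follows as in \cite{AS}. Suppose that $\bu$ is supported on a set $S$ of at most $s$ indices, and that $\|\bu+\bv\|_1\leq\|\bu\|_1$ with $\bv\neq0$. Then $\|\bv\|_1\leq2\sum_{l\in S}|v_l|\leq2\sqrt s\|\bv\|_2$, so $A\bv\neq0$ as soon as $\delta_{4s}<1$. In that case $\ell^1$-minimization recovers every such $\bu$ from $A\bu$.
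\end{remark}

\begin{proof}[Proof of lemma \ref{lem:key}]
Put $a=\langle\bx,\bu\rangle$, so that $|a|\leq1$. The variables $\tau$, $\langle\bx,\bz_k'\rangle$ and $\langle\bx,\bz_k''\rangle$ depend on disjoint sets of letters and are therefore independent. The last two have mean $a$ and variance at most $4^{-k}$. Hence
\[
\E_\bu F_k=P_\bu(\tau=k)\,|a|^2,\qquad\E_\bu[F_k^2]\leq P_\bu(\tau=k)\,(|a|^2+4^{-k})^2.
\]
Summing the first relation over $k$ gives \eqref{eq:mean}. The second gives
\begin{equation}
\E_\bu\sum_{k=1}^J4^kF_k^2\leq|a|^2\,\E_\bu[4^\tau|a|^2]+2|a|^2+\E_\bu[4^{-\tau}].\label{eq:tau}
\end{equation}

It remains to compare $2^{-\tau}$ with $|a|$. Let $G$ be the event that $|\langle\bx,\bz_k\rangle-a|\leq2^{-k}$ for all $k$. By proposition \ref{prop:hoe},
\[
P_\bu(G^c)\leq4J\e^{-3J}\leq4^{-J},
\]
since $4J\leq4^J$ and $\e^3>16$. On $G$ we have two bounds:
\begin{itemize}
\item If $\tau>1$, the threshold was not exceeded at level $\tau-1$, so $|a|\leq3\cdot2^{-(\tau-1)}$. Thus $4^\tau|a|^2\leq36$, which is also true if $\tau=1$.
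\item If $\tau<J$, the threshold was exceeded at level $\tau$, so $|a|\geq2^{-\tau}$. Thus $4^{-\tau}\leq|a|^2+4^{-J}$, which is also true if $\tau=J$.
\end{itemize}
On $G^c$ we use $4^\tau|a|^2\leq4^J$ and $4^{-\tau}\leq1$. Altogether
\[
\E_\bu[4^\tau|a|^2]\leq37,\qquad\E_\bu[4^{-\tau}]\leq|a|^2+2\cdot4^{-J}\leq|a|^2+2\eta,
\]
and \eqref{eq:var} follows from \eqref{eq:tau}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} J. Andersson and J.-O. Str\"omberg. On the theorem of uniform recovery of random sampling matrices. arXiv:1206.5986.
\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18 (2008), 1848--1869.
\bibitem{Bou} J. Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.
\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.
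\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
\bibitem{CT} E. J. Cand\`es and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? \emph{IEEE Trans. Inform. Theory} 52 (2006), 5406--5425.
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1148--1185.
\bibitem{CGV} M. Cheraghchi, V. Guruswami and A. Velingker. Restricted isometry of Fourier matrices and list decodability of random linear codes. \emph{SIAM J. Comput.} 42 (2013), 1888--1914.
\bibitem{Del} B. Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14 (2009), 752--779.
\bibitem{Dir} S. Dirksen. Tail bounds via generic chaining. arXiv:1309.3522.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
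\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, expos\'e 5.
\bibitem{Rau} H. Rauhut. Compressive sensing and structured random matrices. In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, de Gruyter, 2010.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.
\bibitem{SFBL} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} 26 (1998), 1651--1686.
\bibitem{Ste} C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16 (1945), 243--258.
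\end{thebibliography}

\end{document}
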